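# Tackling Stragglers in Federated Learning with Adaptive Client Weighting: A Tight Coverage Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Synchronous federated learning (FL) waits for its slow clients whenever it needs their data. With arbitrary heterogeneous data, it must do so about $\sqrt\kappa$ times, where $\kappa$ is the condition number. This paper determines how many waits remain necessary when the stragglers' data are already represented, in unknown proportions, among the fast clients. Suppose the global objective is an unknown mixture $\sum_j w_jF_j$ of the fast clients' objectives, whose own weights are $p_j$. Let $\theta(k)$ bound the mixture weight on clients with $w_j>kp_j$. We give an algorithm that knows neither $\mathbf w$ nor $\theta$ and polls the stragglers $\tilde O(k)$ times, where $k^3\approx\kappa\,\theta(k)$. For every $\theta$, we prove a matching lower bound for all randomized algorithms, provided that there are sufficiently (polynomially) many fast clients. In particular, importance ratios with a bounded second moment give $\tilde\Theta(\kappa^{1/4})$ straggler rounds. With $N$ equally weighted clients, the algorithm needs only $\tilde O(\sqrt N)$ polls, with logarithmic dependence on $\kappa$ and none on the dimension. The upper bounds also hold when the mixture reproduces the global curvature only within a constant factor.

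## I. Introduction

In federated learning (FL) [1], clients differ both in speed (*system heterogeneity*) and in data (*statistical heterogeneity*). A synchronous round lasts as long as its slowest participant, so a straggler with important data is costly to include and costly to ignore.

Luo, Xiao, Wang, Huang and Tassiulas [2] made this conflict an optimization problem. They choose sampling probabilities that trade the expected round time against a weighted second moment of importance ratios. Their bound values each client in isolation. However, the value of waiting for a straggler should depend on what the fast clients already hold. If its classes also occur on fast devices, those devices could stand in for it, once the server knows how to weight them.

**Key Question:** *How often must the server wait for stragglers whose data are covered, in unknown proportions, by the fast clients?*

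There are three difficulties. (1) The right weights can only be learned from the stragglers, which is a form of the chicken-and-egg problem raised in [2]. (2) Wrong weights cause *relative* errors in curvature, and methods that tolerate such errors cannot in general be accelerated [14]. (3) A lower bound must hold even though every ingredient of the objective is available on the fast clients.

Our contributions are as follows. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

- *Convergence Bound for Damped Updates:* We use the fast clients' objective as friction in an inertial proximal method. The cost of a relative curvature error then adds to the accelerated cost of an absolute error, instead of multiplying it (Theorem 1).

- *Adaptive Client Weighting:* We learn only the weights that friction cannot absorb (Theorem 2). If $\sum_jw_j^2/p_j=O(1)$, the stragglers are polled $\tilde O(\kappa^{1/4})$ times. The best earlier bound we know that is independent of the dimension and the number of clients is $\tilde O(\sqrt\kappa)$. If all $N$ clients have equal weights, $\tilde O(\sqrt N)$ polls suffice for any mixture, whereas relative smoothness [13] gives $\tilde O(N)$.

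- *Matching Lower Bound:* With many fast clients, the law $k^3\approx\kappa\,\theta(k)$ is optimal up to logarithms for every tail profile $\theta$ (Theorem 3 and Corollary 2). The bound permits adaptive client selection, local steps, and complete knowledge of the fast clients' objectives.

## II. Related Work

One line of work optimizes sampling probabilities for time or cost [2]–[5]. It does not use one client to predict another. Minimax analyses allow the local objectives to be unrelated [6]–[8], and the slowest client's time then multiplies the usual iteration count.

A second line uses a fixed, cheap surrogate for the global objective [9]–[12]. If the two differ by a $\delta$-smooth function, the optimal number of expensive rounds is $\tilde\Theta(\sqrt{\delta/\mu})$, where $\mu$ is the strong convexity parameter [6], [11]. If their curvatures agree within a factor $B$, mirror descent needs $\tilde O(B)$ rounds [13], and acceleration is impossible in general [14]. A bounded second moment of the ratios $w_j/p_j$ makes neither $\delta$ nor $B$ small.

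The closest works learn their surrogate. Jambulapati et al. [15] recover a preconditioner from a dictionary of matrices using polylogarithmically many matrix-vector products. This handles the quadratic version of our problem, and Theorem 3 shows that no such bound holds for general convex objectives. Jiang and Mokhtari [16] learn a Hessian approximation online within an accelerated proximal method, with a dimension-dependent gain.

We also use several older ideas. Our friction is related to Hessian-driven damping [17], although here it comes from a function other than the objective. The weight update is an unnormalized exponentiated-gradient step [18], applied only after a failed test, as in [19]. The lower bound builds on chain functions [20], alternating ownership of links [6], links that are flat near zero [21], and pairwise independent hashing [22].

Section III gives the model. Section IV analyzes the damped updates, and Section V develops the adaptive algorithm. Section VI proves the lower bound, and Section VII concludes.

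## III. Preliminaries and System Model

### A. Federated Learning

There are $N$ clients with weights $p_i>0$ summing to one. The goal is to minimize
$$F(x)=\sum_{i=1}^Np_iF_i(x),\qquad x\in\mathbb R^d .$$
We write $x^*$ for the minimizer and $F^*$ for the minimum. The Bregman divergence of a function $f$ is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

### B. System Model

*1) Round Model:* In each round the server selects at most $K$ clients. Each selected client evaluates $(F_i,\nabla F_i)$ exactly at up to $E$ points and reports the results. It may choose these points using the server's message and its own earlier evaluations. The round lasts for the largest time $t_i$ among the selected clients.

*2) System Heterogeneity Model:* Let $t_1\le\dots\le t_N$, and fix any $1\le m<N$. Clients $1,\dots,m$ are *fast*, and the others are *stragglers*. A *straggler round* is a round that includes a straggler.

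Evaluating clients $1,\dots,n$ at one point takes time $\tau_n=t_n+t_{n-K}+t_{n-2K}+\cdots$. We call this a *fast pass* when $n=m$ and a *poll* when $n=N$. A poll contains $\lceil(N-m)/K\rceil$ straggler rounds.

*3) Statistical Heterogeneity Model:* For $\mathbf q\in\mathbb R_+^m$, put $F_{\mathbf q}=\sum_{j\le m}q_jF_j$ and $D_{\mathbf q}=D_{F_{\mathbf q}}$. Let $\mathbf p=(p_1,\dots,p_m)$, and fix a tolerance $\Gamma\ge1$.

**Definition 1.** *A* cover *is a pair $(\mathbf w,\delta)$ with $\mathbf w\in\mathbb R_+^m$, $\sum_jw_j\le1$ and $\delta\ge0$ such that, at every pair $(x,y)$,*
$$D_F\le\Gamma\Big(D_{\mathbf w}+\frac\delta2\|x-y\|^2\Big),\qquad D_{\mathbf w}\le\Gamma\Big(D_F+\frac\delta2\|x-y\|^2\Big).\tag{1}$$

An exact mixture $F=F_{\mathbf w}$ is a cover with $\delta=0$. For another example, suppose each $F_i$ mixes common convex class losses according to its label histogram. Then $(\mathbf w,0)$ is a cover whenever the $\mathbf w$-average of the fast histograms is entrywise within a factor $\Gamma$ of the global histogram. The parameter $\delta$ absorbs deviations from such a model. The server is not told any cover.

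### C. Problem Formulation

Training starts at $x=0$, where $F(0)-F^*\le\Delta$. For a class of instances, we consider
$$\textbf{P1:}\qquad\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[T_{\rm tot}]\quad\text{s.t.}\quad\mathbb E[F(\hat x)]-F^*\le\epsilon\ \text{ on every instance},$$
where $\hat x$ is the output and $T_{\rm tot}$ is the wall-clock time. The dimension is unrestricted. Let $R^*$ be the value of the same problem when only straggler rounds are counted. This is the quantity that we determine. It governs **P1** when stragglers dominate the running time.

## IV. Convergence Bound for Damped Updates

### A. Machine Learning Model Assumptions

**Assumption 1.** *Each $F_i$ is convex and $L$-smooth.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

The server knows $L$ and $\mu$, and $\kappa=L/\mu$. No bound on the gradients is needed. Since $F-F_{\mathbf p}$ is convex,
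$$D_{\mathbf p}\le D_F.\tag{2}$$
In particular, every instance has the cover $(\mathbf p,L)$.

### B. Updates with Friction from the Fast Clients

Given $k\ge1$ and $1\le B\le k$, set $\lambda=2\mu k^2$ and $\beta=1-\frac1{2k}$. Starting from $x_{-1}=x_0$, we let $x_{r+1}$ approximately minimize
$$G_r(x)=F(x)+B\,D_{\mathbf p}(x,x_r)+\frac\lambda2\big\|x-x_r-\beta(x_r-x_{r-1})\big\|^2.\tag{3}$$

**Remark:** The middle term gives fast client $j$ a known weight $Bp_j$. Unknown weights $w_j\le Bp_j$ therefore change the curvature of $G_r$ by only a constant factor, and they need not be learned.

### C. Main Convergence Result

The next theorem shows that friction of any strength $B\le k$ preserves the accelerated rate.

**Theorem 1 (Convergence Upper Bound).** *If $\|\nabla G_r(x_{r+1})\|\le\eta$ at every step, then*
$$\mu^2\|x_r-x^*\|^2\le16\Big(1+\frac1{8k}\Big)^{-r}\|\nabla F(x_0)\|^2+160\,\eta^2.$$

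*Proof.* Put $e_r=x_r-x^*$, $v_r=x_r-x_{r-1}$ and $f_r=F(x_r)-F^*$. Define
$$\begin{aligned}
U_r&=f_r+\tfrac{\lambda\beta}2\|v_r\|^2,\\
W_r&=BD_{\mathbf p}(x^*,x_r)+\tfrac{\mu k}2\|e_r\|^2+\lambda\beta\langle v_r,e_r\rangle+\tfrac{\lambda\beta}2\|v_r\|^2,\\
S_r&=f_r+D_F(x^*,x_r)+\lambda\|v_r\|^2.
\end{aligned}$$
Note that $\lambda(1-\beta)=\mu k$. The residual of step $r$ is
$$g=\nabla F(x_{r+1})+B\big(\nabla F_{\mathbf p}(x_{r+1})-\nabla F_{\mathbf p}(x_r)\big)+\lambda(v_{r+1}-\beta v_r).$$

First pair $g$ with $v_{r+1}$. Convexity of $F$ and $F_{\mathbf p}$, together with $2\langle v_r,v_{r+1}\rangle\le\|v_r\|^2+\|v_{r+1}\|^2$, gives
$$U_{r+1}-U_r\le\langle g,v_{r+1}\rangle-\mu k\|v_{r+1}\|^2.$$

Next pair $g$ with $e_{r+1}$. Its three terms satisfy
$$\begin{aligned}
\langle\nabla F(x_{r+1}),e_{r+1}\rangle&=f_{r+1}+D_F(x^*,x_{r+1}),\\
\langle\nabla F_{\mathbf p}(x_{r+1})-\nabla F_{\mathbf p}(x_r),e_{r+1}\rangle&\ge D_{\mathbf p}(x^*,x_{r+1})-D_{\mathbf p}(x^*,x_r),\\
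\lambda\langle v_{r+1}-\beta v_r,e_{r+1}\rangle&\ge\tfrac{\mu k}2\big(\|e_{r+1}\|^2-\|e_r\|^2\big)\\
&\quad+\lambda\beta\big(\langle v_{r+1},e_{r+1}\rangle-\langle v_r,e_r\rangle-\langle v_r,v_{r+1}\rangle\big).
\end{aligned}$$
The second line is the three-point identity with the term $D_{\mathbf p}(x_{r+1},x_r)\ge0$ dropped. Hence
$$W_{r+1}-W_r\le\langle g,e_{r+1}\rangle-f_{r+1}-D_F(x^*,x_{r+1})+\lambda\|v_{r+1}\|^2.$$

Let $V_r=W_r+4kU_r$. Using $4\mu k^2=2\lambda$, Young's inequality and $D_F(x^*,x_{r+1})\ge\frac\mu2\|e_{r+1}\|^2$, we obtain
$$V_{r+1}-V_r\le\langle g,e_{r+1}+4kv_{r+1}\rangle-S_{r+1}\le\frac{5\eta^2}\mu-\frac{S_{r+1}}2.$$

The quantity $\lambda\|v_r\|\|e_r\|$ is at most $k\lambda\|v_r\|^2+\frac{\mu k}2\|e_r\|^2$. It is also at most $2k\lambda\|v_r\|^2+\frac{\mu k}4\|e_r\|^2$. With (2) and $B\le k$, these bounds give
$$\frac{\mu k}4\|e_r\|^2\le V_r\le4kS_r.$$
Thus $(1+\frac1{8k})V_{r+1}\le V_r+5\eta^2/\mu$, and so $V_r\le(1+\frac1{8k})^{-r}V_0+40k\eta^2/\mu$. Finally, $V_0\le4k\langle\nabla F(x_0),e_0\rangle\le4k\|\nabla F(x_0)\|^2/\mu$. ∎

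## V. Optimal Adaptive Client Weighting Algorithm

We first show that a few polls either solve a step (3) or expose an error in the current weights. We then bound the number of such errors and the total learning time.

### A. Solving a Step or Exposing an Error

Let $G=G_r$. Given weights $\mathbf q\ge0$ with $\sum_jq_j\le1$, the server models its curvature by
$$H(x)=F_{\mathbf q}(x)+BF_{\mathbf p}(x)+\frac\lambda2\|x\|^2.$$
Both $G$ and $H$ are $\lambda$-strongly convex and $\Lambda$-smooth, where $\Lambda=(B+1)L+\lambda$. Evaluating $H$ takes one fast pass.

A pair $(x,y)$ is a *witness* of sign $+1$ if $D_G(x,y)>4\Gamma D_H(x,y)$. It is a witness of sign $-1$ if $D_G(x,y)<D_H(x,y)/(4\Gamma)$. The server can test any pair of polled points.

**Algorithm 1: Solve or Find a Witness**

*Input:* $G$, weights $\mathbf q$, starting point $u_0$, tolerance $\eta$.

1. Poll $u_0$ and put $g_0=\|\nabla G(u_0)\|$. If $g_0\le\eta$, return $u_0$.
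2. Set $\gamma=\frac1{16\Gamma^2}$, $\ \eta'=\eta\sqrt{\frac{\gamma\lambda}{4\Lambda}}$ and $I=\big\lceil\frac2\gamma\log\frac{32\Gamma\Lambda^2g_0^2}{\lambda^2\eta^2}\big\rceil$.
3. For $i=0,\dots,I-1$, use fast passes to find $u_{i+1}$ with
$$\big\|\nabla G(u_i)+4\Gamma\big(\nabla H(u_{i+1})-\nabla H(u_i)\big)\big\|\le\eta'.$$
Poll $u_{i+1}$, and return $(u_{i+1},u_i)$ if it is a witness.
4. Let $\bar u$ minimize $G$ among $u_0,\dots,u_I$. Poll $z=\bar u-\nabla G(\bar u)/\Lambda$.
5. If some pair $(z,u_i)$ is a witness, return it. Otherwise return $\bar u$.

**Lemma 1.** *Algorithm 1 returns either a witness or a point with $\|\nabla G\|\le\eta$. With $\ell_0=\log(3+\Gamma\Lambda g_0/(\lambda\eta))$, it uses $O(\Gamma^2\ell_0)$ polls and $O(\Gamma^2\sqrt{\Lambda/\lambda}\,\ell_0^2)$ fast passes.*

*Proof.* Suppose $(u_{i+1},u_i)$ is not a witness. Then, for any $y$,
$$G(u_{i+1})-G(y)\le\langle\nabla G(u_i),u_{i+1}-y\rangle-D_G(y,u_i)+4\Gamma D_H(u_{i+1},u_i).$$
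Step 3 and the three-point identity turn this into
$$G(u_{i+1})-G(y)\le4\Gamma\big(D_H(y,u_i)-D_H(y,u_{i+1})\big)-D_G(y,u_i)+\eta'\|u_{i+1}-y\|.\tag{4}$$

Assume that no witness is found and that $\|\nabla G(\bar u)\|>\eta$. We apply (4) with $y=z$ and write $Y_i=4\Gamma D_H(z,u_i)$. Three bounds hold for every $i$:

- $G(u_i)-G(z)>\eta^2/(2\Lambda)$, by smoothness and the choice of $\bar u$;
- $D_G(z,u_i)\ge\gamma Y_i$, since $(z,u_i)$ is not a witness;
- $\eta'\|u_i-z\|\le\frac\gamma2Y_i+\frac{\eta^2}{4\Lambda}$, since $Y_i\ge\frac\lambda2\|u_i-z\|^2$.

Therefore
$$\frac{\eta^2}{4\Lambda}+\Big(1-\frac\gamma2\Big)Y_{i+1}<(1-\gamma)Y_i\le\Big(1-\frac\gamma2\Big)^2Y_i.$$
Iterating gives $\eta^2/(4\Lambda)<e^{-\gamma I/2}Y_0$. Since $G(z)\le G(u_0)$, strong convexity gives $\|z-u_0\|\le2g_0/\lambda$, so $Y_0\le8\Gamma\Lambda g_0^2/\lambda^2$. This contradicts the choice of $I$.

There are at most $I+2$ polls. To count fast passes, take $y=u_i$ in (4), which gives $G(u_{i+1})\le G(u_i)+\eta'^2/(2\lambda)$. Hence $\|\nabla G(u_i)\|^2\le(\Lambda/\lambda)(g_0^2+I\eta'^2)$ until a witness appears.

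Step 3 minimizes $\langle\nabla G(u_i),x\rangle+4\Gamma D_H(x,u_i)$, whose condition number is at most $\Lambda/\lambda$. On such a function, accelerated gradient descent [20] reduces the gradient norm from $g$ to $\eta'$ in $O(\sqrt{\Lambda/\lambda}\,\log(2+\Lambda g/(\lambda\eta')))$ evaluations. Started at $u_i$, it therefore needs $O(\sqrt{\Lambda/\lambda}\,\ell_0)$ fast passes. ∎

**Remark:** The usual mirror descent analysis [13] compares curvatures at the unknown minimizer. Using the polled point $z$ instead makes every required comparison observable.

### B. Learning the Client Weights

Put $\phi_j=Bp_j+k^2/\kappa$, and initialize $q_j=1/(m\kappa)$. After a witness $(x,y)$ of sign $\sigma$, the server updates
$$q_j\leftarrow q_j\exp\Big(\frac{\sigma\phi_ja_j}4-\nu\phi_j\Big),\qquad a_j=\frac{D_{F_j}(x,y)}{D_H(x,y)},\tag{5}$$
where $\nu\ge0$ is the smallest number that keeps $\sum_jq_j\le1$.

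**Lemma 2.** *For every cover $(\mathbf w,\delta)$ with $\delta\le\lambda$, the number of updates is at most $16(1+\Psi\log(m\kappa))$, where*
$$\Psi=\sum_{j:\,w_j>Bp_j}\frac{w_j}{\phi_j}.$$

*Proof.* Let $\bar w_j=w_j\mathbf 1\{w_j>Bp_j\}$ and $D_0=BD_{\mathbf p}+\frac\lambda2\|x-y\|^2$. Then $D_G=D_F+D_0$ and $D_H=D_{\mathbf q}+D_0$. Since $D_{\bar{\mathbf w}}\le D_{\mathbf w}\le D_{\bar{\mathbf w}}+BD_{\mathbf p}$, condition (1) gives
$$\frac{D_G}{2\Gamma}\le D_{\bar{\mathbf w}}+D_0\le2\Gamma D_G.$$
At a witness, the ratio $(D_{\bar{\mathbf w}}+D_0)/D_H$ is thus above $2$ if $\sigma=1$ and below $1/2$ if $\sigma=-1$. In both cases,
$$\sigma\sum_j(\bar w_j-q_j)a_j\ge\frac12.$$
Moreover, $\sum_jq_ja_j\le1$. Smoothness gives $\phi_jD_{F_j}\le D_0$, so $0\le\phi_ja_j\le1$.

Consider the nonnegative potential
$$\Phi=\sum_j\frac1{\phi_j}\Big(\bar w_j\log\frac{\bar w_j}{q_j}-\bar w_j+q_j\Big).$$
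Since $e^t\le1+t+t^2$ for $|t|\le1$, the update with $\nu=0$ changes $\Phi$ by at most
$$-\frac\sigma4\sum_j(\bar w_j-q_j)a_j+\frac1{16}\sum_jq_j\phi_ja_j^2\le-\frac1{16}.$$
As $\nu$ then increases, $\Phi$ has derivative $\sum_j\bar w_j-\sum_jq_j$, which is nonpositive while $\sum_jq_j\ge1$. Initially $\Phi\le1+\Psi\log(m\kappa)$, because $\bar w_j\le1$ and $\phi_j\ge1/\kappa$. ∎

### C. Total Learning Time

The complete algorithm finds $k$ by doubling. A cap $\bar B$ on the friction limits the work of the fast clients.

**Algorithm 2: FL with Adaptive Client Weighting**

*Input:* $\Gamma$, cap $\bar B\in[1,\infty]$, precision $\epsilon$.

Set $x=0$. While $\|\nabla F(x)\|^2>2\mu\epsilon$, run an *epoch* consisting of trials $k=1,2,4,\dots$:

1. Set $B=\min\{k,\bar B\}$, $\ \eta=\|\nabla F(x)\|/(36\kappa)$ and $J=\lceil18k\log(12\kappa)\rceil$. Set $x_{-1}=x_0=x$ and initialize $\mathbf q$.
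2. For $r=0,\dots,J-1$, run Algorithm 1 on $G_r$ from $x_r$. After each witness, apply (5) and run it again. When it returns a point, call that point $x_{r+1}$.
3. Abandon the trial as soon as it has seen more than $16(1+k\log(m\kappa))$ witnesses. If the trial finishes, set $x=x_J$ and end the epoch.

Return $x$.

**Theorem 2 (Wall-clock Upper Bound).** *Let $(\mathbf w,\delta)$ be any cover. Let $k\ge1$ and $B=\min\{k,\bar B\}$ satisfy*
$$\delta\le\mu k^2,\qquad\sum_{j:\,w_j>Bp_j}\frac{w_j}{Bp_j+k^2/\kappa}\le k.\tag{6}$$
*Put $\ell=\log(3\Gamma m\kappa)$ and $\ell_\epsilon=\log(2+\kappa\Delta/\epsilon)$. Algorithm 2 returns $x$ with $F(x)-F^*\le\epsilon$ after $O(\Gamma^2k\,\ell^2\ell_\epsilon)$ polls and $O(\Gamma^2\sqrt{\kappa B}\,\ell^4\ell_\epsilon)$ fast passes. For constant $\Gamma$,*
$$T_{\rm tot}=\tilde O\big(\tau_N\,k+\tau_m\sqrt{\kappa B}\big).$$

*Proof.* A finished trial halves $\|\nabla F\|$. Indeed, Lemma 1, Theorem 1 and $\log(1+\frac1{8k})\ge\frac1{9k}$ give
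$$\|\nabla F(x_J)\|^2\le\Big(\frac{16}{144}+\frac{160}{1296}\Big)\|\nabla F(x_0)\|^2<\frac14\|\nabla F(x_0)\|^2.$$
Since $\|\nabla F(0)\|^2\le2L\Delta$, there are $O(\ell_\epsilon)$ epochs. Strong convexity gives the required precision at termination.

Condition (6) persists when $k$ increases. By Lemma 2, each epoch therefore ends at a trial value below $2k$. The same argument for the cover $(\mathbf p,L)$ shows that this value is also below $2\sqrt\kappa$.

Consider a trial with value $k'<2\sqrt\kappa$ and friction $B'$. Then $\lambda\le8L$ and $\Lambda/\lambda\le5B'\kappa/k'^2$. Theorem 1 keeps all its iterates within $5\|\nabla F(x_0)\|/\mu$ of $x^*$. Hence $\|\nabla G_r(x_r)\|/\eta=O(\kappa^2)$, and $\ell_0=O(\ell)$ in Lemma 1.

The trial calls Algorithm 1 $O(k'\ell)$ times. It thus uses $O(\Gamma^2k'\ell^2)$ polls and $O(\Gamma^2\sqrt{\kappa B'}\,\ell^3)$ fast passes. Each epoch has $O(\ell)$ trials, their values grow geometrically, and $B'\le2B$. Summing proves the claim. ∎

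Define the moments of the importance ratios by $M_\alpha=\sum_jp_j(w_j/p_j)^\alpha$, and let $p_{\min}=\min_{j\le m}p_j$.

**Corollary 1.** *Let $\bar B=\infty$ and let $\Gamma$ be constant. For every cover and every $\alpha\ge1$, the number of polls is*
$$\tilde O\Big(1+\sqrt{\delta/\mu}+\min\Big\{(\kappa M_\alpha)^{\frac1{\alpha+2}},\ (M_\alpha/p_{\min})^{\frac1{\alpha+1}}\Big\}\Big).$$

*Proof.* We have $\sum_{w_j>kp_j}w_j\le M_\alpha k^{1-\alpha}$. Bound each denominator in (6) below by either $k^2/\kappa$ or $kp_{\min}$. ∎

For $\delta=0$, the case $\alpha=2$ gives $\tilde O(1+(\kappa M_2)^{1/4})$ polls. Since $M_1\le1$, the case $\alpha=1$ gives $\tilde O(\sqrt N)$ polls when $p_i=1/N$, although up to $N-1$ weights are unknown.

The cap $\bar B$ adapts the method to the speed gap. For example, let $\delta=0$, $M_2=O(1)$ and $\bar B\le\kappa^{1/4}$. Then (6) holds with $k=\Theta((\kappa/\bar B)^{1/3})$. If $\kappa^{1/6}\le\tau_N/\tau_m\le\kappa^{3/8}$, balancing the two costs gives $T_{\rm tot}=\tilde O(\tau_m^{2/5}\tau_N^{3/5}\kappa^{2/5})$.

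## VI. Matching Lower Bound

In this section, each fast client has weight $1/(2m)$, and the stragglers form two groups of total weight $1/4$ each. Let $Q=E\min\{K,N-m\}$, which bounds the number of straggler evaluations in a round.

**Theorem 3 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $2\le b\le\kappa^{1/3}$, $m\ge C\kappa^3Q^2$ and $\epsilon\le\Delta/64$. There is a family of instances, all with the same fast clients, in which every $F_i$ is $L$-smooth and $\mu$-strongly convex, and $F=F_{\mathbf w}$ for a probability vector $\mathbf w$ satisfying*
$$\max_j\frac{w_j}{p_j}\le b,\qquad\sum_{j:\,w_j>2p_j}w_j\le\frac{b^3}\kappa.\tag{7}$$
*Any randomized algorithm with expected error at most $\epsilon$ on each instance uses, on one of them, at least $\lfloor cb/\log(bQ)\rfloor$ straggler rounds in expectation.*

The construction hides a path in a known graph. The fast clients hold every edge, while the stragglers give extra weight to the edges on the path.

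### A. Setup

We first take $\mu=1$ and rescale at the end. For a small absolute constant $c_0$, put
$$s=\lceil\log_2(2^{21}b^4Q)\rceil,\qquad R=2\Big\lfloor\frac{c_0b}{2s}\Big\rfloor,\qquad n=Rs\le c_0b.$$
It suffices to prove the lower bound $R/2$, so assume $R\ge2$. Let $\rho=\sqrt{n+1}$ and $h=1/(32n)$.

*1) Graph:* There are layers $0,\dots,n$, each a copy of $\{0,1\}^s$. The vector $x$ has one coordinate per node. Node $(z_1,\dots,z_s)$ has edges to $(z_2,\dots,z_s,0)$ and $(z_2,\dots,z_s,1)$ in the next layer. An edge belongs to the layer of its head.

Starting from the all-zero node $v_0$, $n$ independent fair bits define a hidden path $v_0,\dots,v_n$. For $l\ge s$, node $v_l$ consists of bits $l-s+1,\dots,l$. Divide the bits, and the corresponding edges, into $R$ blocks of length $s$. One straggler group *owns* the odd blocks, and the other owns the even blocks.

*2) Edge Losses:* Let $\psi(y)=\int_0^y\min\{(t-h)_+,h\}\,dt$. This function is convex and 1-smooth, and it vanishes on $(-\infty,h]$. It also satisfies
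$$h(y-2h)_+\le\psi(y)\le hy_+.\tag{8}$$
For an edge $e=(v,v')$, put $\psi_e(x)=\psi(x_v-x_{v'})$.

Fix a smooth $\omega_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,2]$ and zero on $[3,\infty)$. Let $\omega(x)=\omega_0(\|x\|/\rho)$. For a set $\mathcal E$ of edges from one layer, define
$$g_{\mathcal E}(x)=\omega(x)\sum_{e\in\mathcal E}\psi_e(x)+C_0(\|x\|-\rho)_+^2.$$

The sum over $\mathcal E$ is 4-smooth, and its value and gradient vanish at zero. By the product rule, the first term is $C_0$-smooth for a suitable absolute constant $C_0\ge1$. The first term is convex where $\|x\|<2\rho$. The second term is convex, with Hessian at least $C_0$ times the identity where $\|x\|\ge2\rho$. Hence $g_{\mathcal E}$ is convex and $3C_0$-smooth.

*3) Fast Clients:* Let $\kappa'=(\kappa-1)/(3C_0)$. Client $j$ holds an edge set $\mathcal E_j$ and has the objective
$$F_j(x)=\kappa'g_{\mathcal E_j}(x)+\tfrac12\|x\|^2-\rho^2x_{v_0},$$
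which is $\kappa$-smooth and 1-strongly convex.

Let $Z$ be the largest power of two with $nZ^2\le m$. Then $Z^2>m/(4n)$. Since $2^s\le2^{22}b^4Q$ and $b^9\le\kappa^3$, a large $C$ ensures $Z\ge2^{s+1}$. Label the edges of each layer by distinct elements of the field $\mathbb F_Z$.

Assign $Z^2$ clients to each layer, indexed by $(y_1,y_2)\in\mathbb F_Z^2$. Such a client holds edge $e$ of its layer when $y_1e+y_2$ lies in a fixed set $S\subseteq\mathbb F_Z$. Leftover clients hold no edges.

Put $\pi=|S|/Z$. The holders of any edge have total weight $u=\pi Z^2/(2m)\ge\pi/(8n)$. By pairwise independence, exactly a fraction $\pi$ of them hold any other given edge of that layer. Choose $|S|$ so that
$$\frac n{4\kappa'}\le u\le\frac n{2\kappa'}.$$
This is possible because $u$ moves in steps of $Z/(2m)\le1/(4\kappa')$, and $|S|=Z$ gives $u\ge1/(8n)\ge n/(2\kappa')$.

*4) Stragglers:* Let $\bar F$ be the average of all fast objectives, and let $\bar F_e$ be the average over the holders of $e$. Put $a=64n^2/\kappa'$ and $\xi=2na$. For small $c_0$ we have $\xi\le1$. Each straggler has the objective
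$$F_i=(1-\xi)\bar F+\frac{2\xi}n\sum_{e\text{ owned by its group}}\bar F_e.\tag{9}$$
This is a convex combination of fast objectives, so it has the same smoothness and strong convexity bounds.

### B. Proof of Theorem 3

*1) The Mixture Weights:* We have $F=F_{\mathbf w}$, where each fast client receives a base weight of at most $2p_j$. In addition, the holders of each path edge share an extra weight $a$ equally. No client holds two path edges, so
$$\frac{w_j}{p_j}\le2+\frac au\le2+256n,\qquad\sum_{w_j>2p_j}w_j\le n(2u+a)\le\frac{65n^3}{\kappa'}.$$
This gives (7) for small $c_0$.

The holders of a path edge have $\mathbf w$-weight at least $a$. The holders of any other edge have $\mathbf w$-weight at most $2u+a\pi\le2u+4\xi u\le6u$.

*2) An Accurate Output Identifies the End of the Path:* At the indicator vector of the path, only the $n$ edges leaving the path have positive loss. By (8),
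$$F^*\le-\frac{\rho^2}2+6\kappa'u\,nh\le-\frac{3\rho^2}8.$$

Now let $\|x\|\le2\rho$ and $y=\min_lx_{v_l}$. We have $\kappa'ah=2n\ge\rho^2$ and $2nh=1/16$. Keeping only the path edges and using (8) gives
$$F(x)\ge\rho^2\sum_{l=1}^n(x_{v_{l-1}}-x_{v_l}-2h)_++\frac{\|x\|^2}2-\rho^2x_{v_0}\ge\frac{\|x\|^2}2-\rho^2\Big(y+\frac1{16}\Big).$$

Since $y\le\|x\|/\rho$, the condition $F(x)<-\rho^2/4$ forces $y>1/8$ and $\|x\|<2\rho$. The set $\{F<-\rho^2/4\}$ is convex, contains the path's indicator vector, and misses the sphere $\|x\|=2\rho$. It therefore lies inside that sphere. Consequently,
$$F(x)-F^*<\rho^2/8\quad\Longrightarrow\quad x_{v_n}>1/8\ \text{ and }\ \|x\|<2\rho.\tag{10}$$
The same estimate gives $F^*\ge-\rho^2$. Since $F(0)=0$, we have $F(0)-F^*\le\rho^2$.

*3) What a Straggler Reveals:* By pairwise independence, $\bar F_e$ equals $\kappa'(1-\pi)\,\omega\psi_e$ plus a function that depends only on the layer of $e$. Thus (9) is a known function plus a known multiple of $\omega\sum_e\psi_e$, where the sum runs over the group's own path edges.

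Call $e=(v,v')$ *active* at $x$ if $\|x\|<3\rho$ and $x_v-x_{v'}>h$. An inactive edge contributes nothing to the value or gradient of this last term. Every node has degree at most four, so $\sum_e(x_v-x_{v'})^2\le8\|x\|^2$. Hence at most $A=72\rho^2/h^2\le2^{18}n^3$ edges are active at any point.

*4) One Block per Round:* Give the algorithm all fast objectives for free, and fix its random seed. Consider a *censored run*, stopped after at most $R-1$ straggler rounds. In straggler round $r$ of this run, the answers omit the terms $\omega\psi_e$ from blocks beyond $r$. The censored and real runs agree unless a censored query activates an omitted edge owned by the queried group.

Fix a query in round $r$ and a block $r'>r$ owned by the queried group. The query depends only on blocks $1,\dots,r-1$, and also on block $r$ if that group owns it. Block $r'-1$ has index at least $r$ and belongs to the other group. The query is therefore independent of blocks $r'-1$ and $r'$, even when it follows adaptive local steps.

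It follows that the head of each path edge in block $r'$ is uniform in its layer, independently of the query. Summing over active edges, the query activates an omitted edge of its group with probability at most $A2^{-s}$. The two runs thus differ with probability at most $RQA2^{-s}\le1/8$.

Any output of the censored run is independent of the last block, which determines $v_n$. A vector of norm below $2\rho$ has at most $256\rho^2$ coordinates above $1/8$. By (10), this output has error below $\rho^2/8$ with probability at most $256\rho^22^{-s}\le1/8$.

Now average over the seed. With probability at most $1/4$, the real run both uses fewer than $R$ straggler rounds and has error below $\rho^2/8$. Suppose its expected number of straggler rounds is at most $R/2$ on every instance. By Markov's inequality, it uses fewer than $R$ with probability at least $1/2$. Its expected error, averaged over the hidden path, is then at least $\rho^2/32$.

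Finally, replace every $F_i$ by $\mu\zeta^2F_i(x/\zeta)$, where $\mu\zeta^2\rho^2=64\epsilon$. The initial gap becomes at most $64\epsilon\le\Delta$. The expected error becomes at least $2\epsilon$, which is a contradiction. ∎

### C. The Coverage Law

**Corollary 2.** *Under the conditions of this section, let $N-m\le K$, $m\ge C\kappa^3Q^2$ and $\epsilon\le\Delta/64$. Consider instances with $F=F_{\mathbf w}$ for a probability vector $\mathbf w$.*

*(a) Let $\theta:[2,\infty)\to[0,1]$ be nonincreasing. For the class with $\sum_{w_j>bp_j}w_j\le\theta(b)$ for all $b\ge2$,*
$$1+R^*=\tilde\Theta(k_\theta),\qquad k_\theta=\min\{k\in\mathbb Z:\ k\ge2,\ \kappa\,\theta(k)\le k^3\}.$$

*(b) Let $\alpha>1$ and $2^\alpha\le M\le\kappa^{(\alpha-1)/3}$. For the class with $M_\alpha\le M$,*
$$1+R^*=\tilde\Theta\big((\kappa M)^{1/(\alpha+2)}\big).$$

*Algorithm 2 with $\Gamma=1$ and $\bar B=\infty$ attains all these bounds simultaneously.*

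*Proof.* A poll contains one straggler round, so Theorem 2 and Corollary 1 give the upper bounds.

For the lower bound in (a), assume $k_\theta\ge3$ and take $b=k_\theta-1$. Then $b^3/\kappa<\theta(b)\le1$. By (7) and the monotonicity of $\theta$, the instances of Theorem 3 belong to the class.

For (b), take $b=(\kappa M/2)^{1/(\alpha+2)}$, which lies in $[2,\kappa^{1/3}]$. Then (7) gives $M_\alpha\le2^{\alpha-1}+b^{\alpha+2}/\kappa\le M$. ∎

In case (a), the value of **P1** lies between $t_{m+1}R^*$ and $\tilde O(\tau_Nk_\theta+\tau_m\sqrt{\kappa k_\theta})$. These bounds match, up to logarithms and one additive straggler round, whenever $\tau_N+\tau_m\sqrt{\kappa/k_\theta}=O(t_{m+1})$.

## VII. Conclusion and Future Work

When many fast clients cover the stragglers' data, the tail of the importance ratios determines the optimal number of straggler rounds up to logarithms. Friction from the fast clients handles the moderate ratios, and multiplicative updates learn the large ones. A bounded second moment reduces the dependence on the condition number from $\kappa^{1/2}$ to $\kappa^{1/4}$.

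Our results assume convex objectives and exact local gradients. Two questions remain within this model. First, we do not know whether the $\tilde O(\sqrt{\kappa B})$ fast passes can be reduced to $\tilde O(\sqrt\kappa)$ without additional polls. Wall-clock optimality is therefore established only when stragglers dominate. Second, our lower bound requires many fast clients, and it does not determine whether the exponent in the $\tilde O(\sqrt N)$ bound is optimal.
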